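# Typical Classes of Growing VC Dimension and a Sharp Threshold for Embedding Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $n$-element subsets of $\{-1,1\}^n$ of VC dimension at most $d$, in the range $\sqrt{\log n}\ll d\le\log_2 n$. Put $p=n^{-1/d}$. We show that the logarithm of the number of these sets is asymptotic to $n^2$ times the binary entropy of $p$. If $p$ is bounded below, a typical one is, up to $o(n^2)$ entries, a list of independent noisy copies of a single vertex. We then show that accuracy $1-p$ is a sharp threshold for embedding methods. Above it, a base class with small combinatorial dimension and small covering numbers represents almost none of these sets as a Lipschitz image. Below it, one such base class represents all of them. This answers a question of Mendelson for these values of $d$.

## 1 Introduction

This article concerns the accuracy that embedding methods can achieve on a classification problem of a given VC dimension. A problem is a set $A\subset\{-1,1\}^n$, and a method is a *base class* $H$ of functions from a set $\Omega$ to $[-1,1]$. We use Mendelson's notion of representation [15].

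**Definition 1.** *A set $A=\{a_1,\dots,a_N\}$, or the matrix with these rows, is $(L,\delta)$ weakly represented in $H$ if there are $x_1,\dots,x_n\in\Omega$, $h_1,\dots,h_N\in H$ and an $L$-Lipschitz $\phi:\mathbb R\to\mathbb R$ such that, for each $i$, one has $\phi(h_i(x_j))=a_i(j)$ for at least $\delta n$ indices $j$.*

Mendelson proved that a simple base class fails on almost every $N$-element set, for every fixed $\delta>1/2$. Such a set, however, has about the largest VC dimension that its size allows. Ben-David, Eiron and Simon [7] had earlier treated sets of small VC dimension, but only for half spaces. In his concluding remarks, Mendelson asked for a unified approach and identified the following obstacle.

**Question 1.** *Let $\mathcal V=\mathcal V(n,N,d)$ be the family of $N$-element subsets of $\{-1,1\}^n$ of VC dimension at most $d$. Is there a usable description of the counting probability measure on $\mathcal V$? How well can its typical members be represented?*

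For fixed $d$ and $N=n$, the arguments of Alon, Moran and Yehudayoff [4] place $\log|\mathcal V|$ between $n^{2-1/d-O(1/d^2)}$ and $O(n^{2-1/d}\log n)$. Related enumeration results appear in [2, 6]. When $d$ is proportional to $\log n$, exponents carry no information and the problem lies in the leading constant. Haussler's packing bound [10] loses a constant factor at exactly this point.

We answer Question 1 when $d$ is not too small. Throughout, $d\ge3$, $N\ge 2^d$, and

$$p=N^{-1/d},\qquad \psi(t)=-t\log t-(1-t)\log(1-t),\qquad \theta=\frac{\log (Nn)}{d^2}+\frac{\log d}{d}+\frac{\log (Nn)}{p^2n}.$$

The main results require $\theta$ to be small. If $N=n$, then $\theta\to0$ precisely when $d/\sqrt{\log n}\to\infty$.

Let $X$ be the $N\times n$ matrix that lists a uniformly chosen $A\in\mathcal V$ in a uniformly random order. We compare it with the matrix $Y_{ij}=z(j)\xi_{ij}$, where $z$ is uniform in $\{-1,1\}^n$, the $\xi_{ij}$ are signs with $\Pr(\xi_{ij}=-1)=p$, and all of these are independent.

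**Theorem 1.** *There are absolute constants $c,C>0$ such that if $\theta\le c$, then*

$$\bigl|\log|\mathcal V|-Nn\psi(p)\bigr|\le C\theta Nn\psi(p).\tag{1.1}$$

*Moreover, for all $p_0,t>0$ there is $c_1=c_1(p_0,t)>0$ such that the following hold whenever $p\ge p_0$ and $\theta\le c_1$.*

1. *If $E$ is a set of matrices with $\Pr(Y\in E)\le e^{-tNn}$, then $\Pr(X\in E)\le e^{-c_1Nn}$.*
2. *There is a coupling of $X$ and $Y$ in which the expected number of differing entries is at most $tNn$.*

In particular, if $p\ge p_0$ and $\theta$ is small in terms of $p_0$ and $t$, then all but an exponentially small fraction of the sets $A\in\mathcal V$ have a center $z$ with

$$\frac1N\sum_{a\in A}|\operatorname{dist}(a,z)-p|\le t,\tag{1.2}$$

where $\operatorname{dist}$ is the normalized Hamming distance. Indeed, by Hoeffding's inequality and a union bound over signs, $Y$ violates (1.2) with probability at most $2^Ne^{-2t^2Nn}$. So, among all the ways of having VC dimension at most $d$, almost every class uses the same one: it lies near a Hamming sphere of radius $p$.

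To state the consequence for embeddings, we need the two measures of richness used in [15]. The first is due to Pajor. A set $I\subset \Omega$ is $\varepsilon$ *P-shattered* by $H$ if there are $V_1,V_{-1}\subset\mathbb R$ at distance at least $\varepsilon$ such that, for each $\sigma\in\{-1,1\}^I$, some $h\in H$ satisfies $h(x)\in V_{\sigma(x)}$ on $I$. Let $P\text{-}VC(H,\varepsilon)$ be the largest size of such a set. The second is the covering number $\mathcal N(\varepsilon,\Omega^n,d_n)$, with centers in $\Omega^n$, for

$$d_n(x,y)=\frac1n\sup_{h\in H}\sum_{j=1}^n|h(x_j)-h(y_j)|.$$

**Definition 2.** *Given $n,N,p$, and numbers $L\ge1$ and $\kappa>0$, the class $H$ is $(L,\kappa)$-simple if*

$$P\text{-}VC(H,1/L)\le\kappa pn\qquad\text{and}\qquad L+\log\mathcal N(\kappa p/L,\Omega^n,d_n)\le\kappa Nn\psi(p).$$

**Theorem 2.** *For every $0<\eta<1$ there is $\kappa_0(\eta)>0$, and for every $0<\kappa\le\kappa_0(\eta)$ there is $\theta_0(\eta,\kappa)>0$, such that the following hold when $\theta\le\theta_0$.*

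1. *If $H$ is $(L,\kappa)$-simple, the fraction of the members of $\mathcal V$ that are $(L,1-(1-\eta)p)$ weakly represented in $H$ is at most $\exp(-\eta^2Nn\psi(p)/64)$.*
2. *There is a $(1,\kappa)$-simple class in which every member of $\mathcal V$ is $(1,1-(1+\eta)p)$ weakly represented.*

If $N=2^d$, the VC restriction is vacuous and the threshold $1-p$ is the $1/2$ of [15]. If $N=n$ and $d=\frac12\log_2n$, there are $2^{(0.811\ldots+o(1))n^2}$ classes, almost all of them lie near a sphere of radius $1/4$, and the threshold is $3/4$.

For kernel methods, $H=B_{\ell_2}$ acts linearly on $\Omega=B_{\ell_2}$. In this case typical classes are as hard as the worst ones.

**Corollary 1.** *Let $0<\eta<1$, $N=n\ge n_0(\eta)$ and $C(\eta)\sqrt{\log n}\le d\le\log_2n$.*

1. *Every $A\in\mathcal V$ is $(Cn^{1/2-1/(2d)},1)$ weakly represented in $B_{\ell_2}$.*
2. *With probability at least $1-\exp(-c(\eta)n^{2-1/d})$, $A$ is not $(c(\eta)n^{1/2-1/(2d)},\,1-(1-\eta)p)$ weakly represented in $B_{\ell_2}$.*
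3. *If $t>0$ is fixed and $p$ is bounded below, then with probability tending to $1$, $A$ is $(t\sqrt n,\,1-(1+\eta)p)$ weakly represented in $B_{\ell_2}$.*

The main tool is a Sauer–Shelah lemma for measures under which patterns are rare rather than absent. Applied to one sample, it gives the constant in (1.1). Applied to two independent samples, it gives the structure. Combined with the minimax theorem, it gives the universal class in Theorem 2.

We close with some notation. Logarithms are natural, and $\operatorname{Ent}$ is Shannon entropy. The letters $c,C$ denote positive constants that may change between occurrences and depend only on the parameters indicated. We put $k=d+1$ and $[m]=\{1,\dots,m\}$. A *cylinder* is a set $\{x:x_T=\sigma\}$ with $|T|=k$. We use freely that for $t\le1/2$ one has $\psi(t)\ge t$ and $\sum_{j\le tn}\binom nj\le e^{n\psi(t)}$.

## 2 Proof of Theorem 1

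Call a probability measure $\mu$ on $\{-1,1\}^S$ *$r$-thin* if for every $k$-element set $T\subset S$ there is $\sigma_T$ with $\mu(x_T=\sigma_T)\le r^k$. Marginals of an $r$-thin measure are $r$-thin. We first study thin measures, and then reduce the theorem to them.

### 2.1 Shifting a Measure

The first lemma is a weighted form of the shifting argument of Alon [1] and Frankl [9]. The idea of tracking edges under shifting comes from [10].

**Lemma 1.** *The masses of a finite measure $\nu$ on $\{-1,1\}^S$ can be permuted to give a measure $\nu^*$ such that*

1. *$\nu^*(x_T\equiv1)\le\nu(x_T=\sigma)$ for all $T\subset S$ and $\sigma\in\{-1,1\}^T$;*
2. *$\nu^*(x_i=1)\ge e_i(\nu):=\sum_{w\in\{-1,1\}^{S\setminus i}}\min\{\nu(w,1),\nu(w,-1)\}$ for all $i\in S$.*

**Proof.** A shift in direction $l$ places the smaller of the two masses of each edge in that direction at the endpoint with $x_l=1$. Shift once in every direction.

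If $l\notin T$, the shift preserves the mass of $\{x_T=\sigma\}$. If $l\in T$, let $\sigma'$ be $\sigma$ with its $l$-th entry replaced by $1$. The new mass of $\{x_T=\sigma'\}$ is at most the old mass of $\{x_T=\sigma\}$. Iterating proves the first claim.

A shift in a direction $l\ne i$ does not decrease $e_i$. Indeed, on each square in the directions $i,l$ this is the inequality

$$(a\wedge a')+(b\wedge b')\le (a\wedge b\wedge a'\wedge b')+\bigl((a\vee b)\wedge(a'\vee b')\bigr).$$

Hence, just after the shift in direction $i$, the set $\{x_i=1\}$ has mass at least $e_i(\nu)$. Later shifts preserve this mass. ∎

**Lemma 2.** *Let $|S|=m\ge k$, let $\mu$ be $r$-thin on $\{-1,1\}^S$, and let $x,x'$ be independent with law $\mu$. Put $\pi_i=\Pr(x_i=1\mid x_{S\setminus i})$, and define $\pi_i'$ from $x'$ in the same way. Then*

$$\operatorname{Ent}(\mu)\le m\,\psi(\min\{r+d/m,\,1/2\}),\tag{2.1}$$

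$$\frac1m\sum_i\mathbb E\min\{\pi_i,1-\pi_i\}\le r+\frac dm,\tag{2.2}$$

$$\frac1m\sum_i\mathbb E\min\{\pi_i\pi_i',(1-\pi_i)(1-\pi_i')\}\le r^2+\frac dm.\tag{2.3}$$

For $r=0$, (2.2) is the one-inclusion inequality of [10, 11].

**Proof.** Let $Z$ be the number of ones in a vector with law $\mu^*$. Lemma 1 gives $\mathbb E\binom Zk\le\binom mk r^k$. Since $\binom Zk/\binom mk\ge((Z-d)_+/m)^k$, Jensen's inequality yields

$$\mathbb EZ/m\le r+d/m.$$

By the second part of Lemma 1, $\mathbb EZ\ge\sum_ie_i(\mu)$, which proves (2.2). Subadditivity and concavity give $\operatorname{Ent}(\mu)=\operatorname{Ent}(\mu^*)\le m\psi(\mathbb EZ/m)$, which proves (2.1).

For (2.3), we split the law of $(x,x')$ according to where the two vectors disagree. For $D\subset S$ and $v\in\{-1,1\}^D$, define

$$\nu_{D,v}(w)=\mu(v,w)\mu(-v,w),\qquad w\in\{-1,1\}^{S\setminus D}.$$

The total mass of all these measures is $1$. Choose $(D,v,w)$ with probability $\nu^*_{D,v}(w)$, and let $Z$ now be the number of ones in $w$. By Lemma 1,

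$$\mathbb E\binom Zk\le\sum_{|T|=k}\ \sum_{D\cap T=\emptyset}\ \sum_v\nu_{D,v}(w_T=\sigma_T)=\sum_{|T|=k}\mu(x_T=\sigma_T)^2\le\binom mk r^{2k}.$$

As before, $\mathbb EZ/m\le r^2+d/m$. On the other hand,

$$\mathbb EZ\ge\sum_i\sum_{D\not\ni i}\sum_ve_i(\nu_{D,v})=\sum_i\mathbb E\min\{\pi_i\pi_i',(1-\pi_i)(1-\pi_i')\}.$$

The last equality holds because the edges in direction $i$, taken over all $(D,v)$ with $i\notin D$, correspond bijectively to the pairs $(x_{S\setminus i},x'_{S\setminus i})$. ∎

### 2.2 Stability

Near equality in (2.1) forces the coordinates, conditionally on a few others, to have bias close to $p$ in some direction. Inequality (2.3) shows that two independent samples choose the same directions.

**Theorem 3.** *Let $0<p,\varepsilon\le1/2$ be arbitrary, and let $d\le\varepsilon^2n$. Suppose that $\mu$ is $(p+\varepsilon)$-thin on $\{-1,1\}^n$ and $\operatorname{Ent}(\mu)\ge n(\psi(p)-\varepsilon)$. Then some $z\in\{-1,1\}^n$ satisfies*

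$$\mathbb E_{x\sim\mu}\operatorname{dist}(x,z)\le p+\frac Cp\sqrt{\varepsilon\log(1/p)}.$$

**Proof.** Put $m=\lceil d/\varepsilon\rceil$, so that $k\le m\le2\varepsilon n$. Choose a uniform $m$-element set $S\subset[n]$, a uniform $i\in S$, and independent $x,x'$ with law $\mu$. Let

$$\pi=\mu(x_i=1\mid x_{S\setminus i}),\qquad b=\min\{\pi,1-\pi\},$$

and put $s=1$ if $\pi\ge1/2$ and $s=-1$ otherwise. Define $\pi',b',s'$ from $x'$, using the same $S$ and $i$.

Let $g_l$ be the average conditional entropy of one coordinate given $l-1$ others. The sequence $g_l$ is nonincreasing, and the chain rule in a random order gives

$$\operatorname{Ent}(\mu)=\sum_{l=1}^ng_l\le m+ng_m.$$

Thus $\mathbb E\psi(b)=g_m\ge\psi(p)-3\varepsilon$. By (2.2), $\mathbb Eb\le p+2\varepsilon$. Since $\psi''\le-4$,

$$\psi(b)\le\psi(p)+\psi'(p)(b-p)-2(b-p)^2.$$

Taking expectations and using $0\le\psi'(p)\le\log(1/p)$, we get

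$$\omega:=\mathbb E|b-p|\le C\sqrt{\varepsilon\log(1/p)}.$$

The function $\min\{\pi\pi',(1-\pi)(1-\pi')\}$ is $1$-Lipschitz in each variable. If $b$ and $b'$ are replaced by $p$, it becomes $p^2$ when $s=s'$ and $p(1-p)$ otherwise. Therefore (2.3) gives

$$p^2+p(1-2p)\Pr(s\ne s')\le(p+\varepsilon)^2+\varepsilon+2\omega,$$

and so $(1-2p)\Pr(s\ne s')\le(3\varepsilon+2\omega)/p$.

Given $S,i,x_{S\setminus i}$ and $x'$, the event $x_i\ne s'$ has probability $b$ if $s=s'$ and $1-b$ otherwise. Hence

$$\Pr(x_i\ne s')\le p+\omega+(3\varepsilon+2\omega)/p.$$

Let $z(j)$ be a most likely value of $x_j$. Given $S$ and $i$, the sign $s'$ is independent of $x_i$. Thus $\Pr(x_i\ne z(i))\le\Pr(x_i\ne s')$, and the claim follows. ∎

### 2.3 Counting

The next lemma uses a small fingerprint of each class, in the spirit of the container method [5].

**Lemma 3.** *Every nonempty $\mathcal W\subset\mathcal V$ has a nonempty subfamily $\mathcal W'$ with the following property. If $\mu$ is the law of a uniform element of a uniform member of $\mathcal W'$, then $\mu$ is $e^{5\theta}p$-thin and*

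$$\log|\mathcal W|\le N\operatorname{Ent}(\mu)+2\theta pNn.$$

**Proof.** We have $\theta pN\ge2^{d-1}(\log d)/d\ge1$. Put $J=\lceil\theta pN\rceil\le2\theta pN$ and $\rho=k\log(2n)/J$.

Fix $A\in\mathcal W$. There are fewer than $(2n)^k$ cylinders. One that contains more than $\rho N$ elements of $A$ is missed by $J$ independent uniform elements of $A$ with probability at most $e^{-\rho J}=(2n)^{-k}$. Hence some sequence $F(A)\in A^J$ meets all such cylinders.

Let $F$ be a most frequent value of $F(A)$, and let $\mathcal W'$ be the corresponding subfamily. Then $|\mathcal W|\le2^{Jn}|\mathcal W'|$. If a uniform member of $\mathcal W'$ is listed in a random order, each term has law $\mu$. So $\log|\mathcal W'|\le N\operatorname{Ent}(\mu)$.

The terms of $F$ shatter no $k$-element set. Thus each such set $T$ carries a cylinder missed by $F$, and that cylinder has $\mu$-measure at most $\rho$. Finally, $\log(2n)\le\theta d^2$ gives $\rho\le k^3p^{d-1}$, whence $\rho^{1/k}\le k^{3/k}p^{1-2/k}\le e^{5\theta}p$. ∎

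For the lower bound we use sparse random matrices, as in [4]. Set

$$q=(Nn^{2/d})^{-1/(d-1)},\qquad\text{so that}\qquad e^{-3\theta}p\le q\le p.$$

**Lemma 4.** *If $qn\ge2\log(Nn)$, then $\log|\mathcal V|\ge Nn\psi(q)-N\log(Nn)$.*

**Proof.** Take an $N\times n$ sign matrix with independent entries, each equal to $-1$ with probability $q$. If a given $k$-element set is shattered, then $\binom k2$ different rows realize the patterns with exactly two ones. This has probability at most $(Nq^{d-1})^{kd/2}=n^{-k}$. The VC dimension therefore exceeds $d$ with probability at most $1/k!\le1/24$.

Two rows coincide with probability at most $\binom N2e^{-qn}\le1/8$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Consequently, with probability at least $1/3$, the rows form a member of $\mathcal V$ and at least $qNn-1$ entries equal $-1$.

Each such matrix has probability at most $e^{-Nn\psi(q)}/q\le ne^{-Nn\psi(q)}$. Hence $|\mathcal V|\ge e^{Nn\psi(q)}/(3nN!)$, and $3nN!\le(Nn)^N$. ∎

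**Proof of Theorem 1.** Note that $d/n\le2\theta p$. For $\theta\le c$, Lemma 3, (2.1) and the concavity of $\psi$ give the upper bound in (1.1). Lemma 4 gives the lower bound, because $\psi(q)\ge e^{-3\theta}\psi(p)$.

Now let $p\ge p_0$ and put $\Lambda=\log(1/p_0)$. For a set or matrix $A$ with rows $a_i$, let

$$R(A)=\min_z\frac1N\sum_i\operatorname{dist}(a_i,z).$$

Given $s>0$, choose $\varepsilon=\varepsilon(p_0,s)$ so that the error term in Theorem 3 is at most $s$. Let $\mathcal W=\{A\in\mathcal V:R(A)>p+s\}$. If $\mathcal W$ is nonempty, the measure given by Lemma 3 has mean distance greater than $p+s$ from every $z$. For small $\theta$, Theorem 3 then forces $\operatorname{Ent}(\mu)<n(\psi(p)-\varepsilon)$. Together with (1.1), this gives

$$\Pr(R(X)>p+s)\le e^{-\varepsilon Nn/2}\tag{2.4}$$

once $\theta$ is small in terms of $p_0$ and $s$.

If $M$ is a matrix with $R(M)\le p+s$, then

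$$\Pr(Y=M)\ge2^{-n}e^{-Nn(\psi(p)+s\Lambda)},\qquad\Pr(X=M)\le 1/|\mathcal V|.$$

Since $1/N\le\theta$, it follows that

$$\Pr(X\in E)\le e^{-\varepsilon Nn/2}+e^{(s\Lambda+C\theta)Nn}\Pr(Y\in E).$$

Take $s=t/(4\Lambda)$. As $Nn\ge1/\theta$, the first assertion follows for small $\theta$.

For the second, let $z$ be uniform among the minimizers defining $R(X)$, and put $U_{ij}=X_{ij}z(j)$. The law of $X$ is invariant under changing the signs of columns. Hence $z$ is uniform and independent of $U$. Also $\operatorname{Ent}(U)\ge\log|\mathcal V|-n$. The relative entropy of $U$ with respect to $\xi$ is therefore

$$\Delta=Nn\bigl(\psi(p)+\psi'(p)(\mathbb ER(X)-p)\bigr)-\operatorname{Ent}(U)\le Nn\bigl(C\theta+\Lambda(s+e^{-\varepsilon Nn/2})\bigr).$$

Since $\xi$ has independent entries, Marton's transportation inequality [14] provides a coupling of $U$ and $\xi$ with at most $\sqrt{Nn\Delta/2}$ differing entries in expectation. This is at most $tNn$ if first $s$ and then $\theta$ are small enough. Multiplying both matrices by the same independent uniform $z$ completes the proof. ∎

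## 3 Proof of Theorem 2

### 3.1 Covering

In this subsection, $p$ may be any number in $(0,1/2]$. We follow the discretization in [15], but we need a count of the possible rows that loses nothing in the leading constant.

We will use the inequality

$$\psi((1-\eta/2)p)\le(1-\eta^2/16)\psi(p).\tag{3.1}$$

To verify it, note that $-\psi''\ge1/p$ on $(0,p]$, so $\psi(p)-\psi((1-\eta/2)p)\ge\eta p\psi'(p)/2+\eta^2p/8$. On the other hand, $\psi(p)\le p\psi'(p)+2p$.

A set $G\subset\{-1,1,*\}^n$ *shatters* $I\subset[n]$ if its restrictions to $I$ include all of $\{-1,1\}^I$.

**Lemma 5.** *For every $\gamma>0$ there is $\kappa>0$ with the following property. Let $0<\varepsilon\le p\le1/2$, and suppose that $G$ shatters no set larger than $\kappa pn$. Let $B$ be the set of sign vectors that agree with some $g\in G$ on all but at most $\varepsilon n$ coordinates. Then $\log|B|\le n\psi(\varepsilon)+\gamma n\psi(p)$.*

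**Proof.** A vector in $B$ is specified by the exceptional coordinates, its values there, and its values elsewhere. The Sauer–Shelah lemma bounds the number of choices in the last step, and gives

$$\log|B|\le n\psi(\varepsilon)+pn+n\psi(\kappa p).$$

We have $p\le\psi(p)/\log(1/p)$ and $\psi(\kappa p)\le\kappa(2+\log(1/\kappa))\psi(p)$. This proves the lemma when $p\le e^{-2/\gamma}$.

For larger $p$ we use the halving argument of Alon, Hanneke, Holzman and Moran [3]. Let $\operatorname{sh}(G')$ be the number of sets shattered by $G'$, and let $G'_{j,u}=\{g\in G':g(j)=u\}$. If both $G'_{j,1}$ and $G'_{j,-1}$ shatter $I$, then $G'$ shatters $I\cup\{j\}$. Hence

$$\operatorname{sh}(G'_{j,1})+\operatorname{sh}(G'_{j,-1})\le\operatorname{sh}(G').$$

Given $g\in G$, start with $G'=G$ and scan the coordinates in order. At $j$, let $u$ maximize $\operatorname{sh}(G'_{j,u})$, with a fixed rule for ties. If $g(j)=-u$, mark $j$, output $-u$ and replace $G'$ by $G'_{j,-u}$. Otherwise output $u$.

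The output agrees with $g$ wherever $g\ne*$, and it is determined by the marked set. Each mark at least halves $\operatorname{sh}(G')$, and $g$ stays in $G'$. So there are at most $\log_2\operatorname{sh}(G)\le2n\psi(\kappa)$ marks. For small $\kappa$ we obtain

$$\log|B|\le n\psi(\varepsilon)+n\psi(2\psi(\kappa)),$$

which suffices because $\psi(p)\ge e^{-2/\gamma}$. ∎

**Theorem 4.** *Let $0<p\le1/2$, $0<\eta<1$ and $\kappa\le\kappa_0(\eta)$. At most $\exp((1-\eta^2/32)Nn\psi(p))$ sign matrices of size $N\times n$ are $(L,1-(1-\eta)p)$ weakly represented in a given $(L,\kappa)$-simple class.*

**Proof.** Fix a smallest $\kappa p/L$-cover of $\Omega^n$, and a partition of $[-1,1]$ into $\lceil8L\rceil$ equal intervals. Consider a representation using $x\in\Omega^n$ and $\phi$.

For $u=\pm1$, let $V_u$ be the union of the intervals at distance at most $1/(4L)$ from $\phi^{-1}(u)$. The two preimages are at least $2/L$ apart, so $V_1$ and $V_{-1}$ are at least $1/L$ apart. Choose $y$ in the cover with $d_n(x,y)\le\kappa p/L$. For each $h\in H$, at most $4\kappa pn$ indices satisfy $|h(x_j)-h(y_j)|>1/(4L)$.

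Define $g_h(j)=u$ if $h(y_j)\in V_u$, and $g_h(j)=*$ if $h(y_j)$ lies in neither set. The set $\{g_h:h\in H\}$ shatters no set larger than $\kappa pn$. If $\kappa\le\eta/8$, each row of the matrix agrees with some $g_h$ on all but at most $(1-\eta/2)pn$ coordinates.

Apply Lemma 5 with $\gamma=\eta^2/64$, together with (3.1). Once $(V_1,V_{-1},y)$ is given, each row has at most $\exp((1-3\eta^2/64)n\psi(p))$ possible values. The number of triples is at most

$$3^{9L}\mathcal N(\kappa p/L,\Omega^n,d_n)\le\exp(C\kappa Nn\psi(p)).$$

For small $\kappa$ the claim follows. ∎

### 3.2 A Universal Class

We now construct a base class that depends on neither $n$ nor $N$. We use Haussler's packing theorem [10]: for any probability measure on the coordinates and $0<\alpha\le1$, a class of VC dimension at most $d$ contains an $\alpha$-net, with respect to the measure of disagreement, of size at most

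$$K(\alpha)=e(d+1)(2e/\alpha)^d.\tag{3.2}$$

Only the logarithm of this quantity will enter the bound.

**Theorem 5.** *For $d\ge3$ and $0<r,\eta<1$ there is a class $H$ of $\pm1$-valued functions on a finite set $\Omega$, with*

$$\log|H|\le\frac{Cd}{\eta r},\qquad\log|\Omega|\le\Bigl(\frac d{\eta r}\Bigr)^{C}r^{-d},$$

*in which every subset of any finite cube with VC dimension at most $d$ is $(1,1-(1+\eta)r)$ weakly represented.*

**Proof.** Put

$$\alpha=\eta r/5,\quad m=\lceil d/\alpha\rceil,\quad Q=\lceil1/\alpha\rceil,\quad J=\bigl\lceil r^{-k}(k\log(2m)+\log(1/\alpha))\bigr\rceil.$$

For a $J\times m$ sign matrix $F$, let $\mathcal P_F$ be the set of probability measures on $\{-1,1\}^m$ that give mass at most $r^k$ to every cylinder containing no row of $F$. This set is compact and convex. If the rows of $F$ have VC dimension at most $d$, all its members are $r$-thin.

A *predictor* is a family of functions $g_i:\{-1,1\}^{[m]\setminus i}\to[0,1]$, for $i\in[m]$. Its loss

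$$\ell(g,\mu)=\frac1m\sum_i\mathbb E_{x\sim\mu}\bigl|g_i(x_{[m]\setminus i})-\mathbf 1_{\{x_i=1\}}\bigr|$$

is affine in each of $g$ and $\mu$. By (2.2), $\min_g\ell(g,\mu)\le r+\alpha$ for every $r$-thin $\mu$. So, if the rows of $F$ have VC dimension at most $d$, the minimax theorem gives a single predictor with loss at most $r+\alpha$ on all of $\mathcal P_F$. Round its values to multiples of $1/Q$ and call the result $g^F$. Its loss is at most $r+2\alpha$. For other $F$, or if $\mathcal P_F$ is empty, put $g^F=0$.

For $i\in[m]$, $u\in[Q]$ and $w\in\{-1,1\}^{[m]\setminus i}$, define $h_{i,u,w}(F)=1$ if $u\le Qg_i^F(w)$, and $h_{i,u,w}(F)=-1$ otherwise.

Let $A\subset\{-1,1\}^n$ be nonempty, with VC dimension at most $d$. Choose $t_1,\dots,t_m\in[n]$, $a,a_1,\dots,a_J\in A$, $i\in[m]$ and $u\in[Q]$, independently and uniformly. Put

$$F=(a_l(t_j))_{l\le J,\,j\le m},\qquad x=(a(t_j))_{j\le m}.$$

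The rows of $F$ have VC dimension at most $d$. Given $t_1,\dots,t_m$, these rows and $x$ are independent, with a common law $\mu$. The probability that $\mu\notin\mathcal P_F$ is at most $(2m)^ke^{-r^kJ}\le\alpha$. Thus, with $w=x_{[m]\setminus i}$,

$$\Pr\bigl(h_{i,u,w}(F)\ne a(t_i)\bigr)\le r+3\alpha.$$

Fix all the random choices except $a$ and $t_i$ so that this bound still holds. Now $F$ depends only on the coordinate $t_i$, and $w$ depends only on $a$. We have therefore assigned a matrix to each coordinate and a function to each element of $A$, with average error at most $r+3\alpha$. By Markov's inequality, at least an $\eta/9$ fraction of the elements of $A$ have error at most $r+4\alpha$.

To handle every element, first replace $A$ by an $\alpha$-net of size at most $K(\alpha)$. Apply the construction, remove the elements with error at most $r+4\alpha$, and repeat on the rest. Nothing remains after $M=\lfloor9\eta^{-1}\log K(\alpha)\rfloor+1$ rounds.

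Let $\Omega$ consist of all $M$-tuples of $J\times m$ sign matrices, and let $H$ consist of the functions $(F_1,\dots,F_M)\mapsto h_{i,u,w}(F_l)$. Send each coordinate to the tuple of matrices that it received in the $M$ rounds, and take $\phi$ to be the identity. Every element of the original set is then represented with error at most $r+5\alpha=(1+\eta)r$. Finally, $|H|\le MmQ2^m$ and $\log|\Omega|\le MJm$, which give the stated bounds. ∎

**Proof of Theorem 2.** The first part follows from Theorem 4 and (1.1).

For the second, apply Theorem 5 with $r=(1+\eta/3)p$ and with $\eta/3$ in place of $\eta$. The error is at most $(1+\eta)p$. We have

$$P\text{-}VC(H,1)\le\log_2|H|\le \frac{Cd}{\eta p}\le\frac{C\theta}{\eta}\,pn.$$

Since $\log d+\log(1/p)\le\theta d$,

$$\frac{\log|\Omega|}{pN}\le C(\eta)\exp\bigl(C\theta d-d\log(1+\eta/3)\bigr).$$

This tends to $0$ with $\theta$, because $d\ge1/\theta$. Every covering number of $\Omega^n$ is at most $|\Omega|^n$, and $pNn\ge1/\theta$. Hence $H$ is $(1,\kappa)$-simple for small $\theta$. ∎

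## 4 Application: $H=B_{\ell_2}$

Without a VC restriction, Linial, Mendelson, Schechtman and Shraibman [13] showed that a random square sign matrix has margin of order $1/\sqrt n$. Mendelson [15] obtained the corresponding bound for arbitrary Lipschitz functions and every $\delta>1/2$, provided that $N\ge C(\delta)n$. Under a VC restriction, [7] and [4] concern exact representations by half spaces, with $d$ fixed.

To avoid a logarithmic loss from the covering number, we count kernel representations directly. We use the standard random hyperplane sketch (see [8]).

**Theorem 6.** *Let $0<p\le1/2$ be arbitrary, let $0<\eta<1$, and let $1\le L\le c(\eta)\sqrt{p\min\{N,n\}}$. At most $\exp((1-\eta^2/32)Nn\psi(p))$ sign matrices of size $N\times n$ are $(L,1-(1-\eta)p)$ weakly represented in $B_{\ell_2}$.*

**Proof.** Consider a representation by $h_i,x_j$ and $\phi$. By adding one orthogonal direction for the $h_i$ and another for the $x_j$, we may assume that all these vectors have norm one.

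Take $m=\lceil\frac{\pi^2}2L^2\log\frac4{\eta p}\rceil$ independent standard Gaussian functionals on their span, and record the $m$ signs of each vector. Let $l_{ij}$ be the number of places where the records of $h_i$ and $x_j$ differ. It is binomial, with success probability $\arccos\langle h_i,x_j\rangle/\pi$. By Hoeffding's inequality,

$$\Pr\bigl(|\cos(\pi l_{ij}/m)-\langle h_i,x_j\rangle|\ge1/L\bigr)\le\eta p/2.$$

Fix functionals for which this occurs for at most $\eta pNn/2$ pairs. Put $\Phi(l)=1$ if $\cos(\pi l/m)$ is at distance less than $1/L$ from $\phi^{-1}(1)$, and $\Phi(l)=-1$ otherwise. The represented matrix differs from $(\Phi(l_{ij}))$ in at most $(1-\eta/2)pNn$ entries.

The records and $\Phi$ are specified by at most $(N+n+2)m$ bits. Since $m\le C(\eta)L^2\log(1/p)$, this number is at most $\eta^2Nn\psi(p)/32$ when $c(\eta)$ is small. Now apply (3.1). ∎

The matching upper bound is a routine consequence of (3.2).

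**Lemma 6.** *Every $A\in\mathcal V(n,n,d)$ is $(Cn^{1/2-1/(2d)},1)$ weakly represented in $B_{\ell_2}$.*

**Proof.** View $A$ as a matrix, and let $\gamma_2(A)$ be the least $L$ such that $A_{ij}=L\langle h_i,x_j\rangle$ for some $h_i,x_j\in B_{\ell_2}$. It is known [12] that $\gamma_2(A)$ is the maximum of the trace norm of $D_uAD_v$ over unit vectors $u,v$, where $D_u,D_v$ are the corresponding diagonal matrices.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $D_uAD_v$, so that $s_1\le1$. By (3.2) with the weights $v_j^2$, for each $l\ge1$ the rows of $A$ have a $Cl^{-1/d}$-net of size at most $l$. Replacing each row by a nearest element of the net gives a matrix of rank at most $l$. Hence $\sum_{j>l}s_j^2\le Cl^{-1/d}$, and

$$\sum_{l<j\le2l}s_j\le Cl^{1/2-1/(2d)}.$$

Summing over the powers of two $l<n$ proves the lemma. ∎

**Proof of Corollary 1.** The first part is Lemma 6. The second follows from Theorem 6 and (1.1).

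For the third, (1.2) shows that with probability tending to $1$, all but $t^2n/2$ elements of $A$ are within $(1+\eta)p$ of one vertex $z$. List $z$ and the exceptional elements as $v_1,\dots,v_l$, where $l\le t^2n$ for large $n$. Take $x_j=l^{-1/2}(v_1(j),\dots,v_l(j))$, the coordinate functionals, and $\phi(s)=\sqrt l\,s$. ∎

## 5 Concluding Remarks

The sharp results above do not cover fixed $d$, which is the setting of [7]. For $N=n$ and fixed $d\ge3$, Lemma 4 and Theorems 4 and 6 still apply. They give the first part of Theorem 2 and the second part of Corollary 1 for large $n$, with $n^{-1/d}$ replaced everywhere by $q=n^{-(d+2)/(d(d-1))}$. This extends the known counting arguments to Lipschitz representations in general base classes, but we do not claim that it is sharp. The ratio $p/q$ is $n^{\Theta(1/d^2)}$, which explains the condition $d\gg\sqrt{\log n}$. The comparison of $X$ with $Y$ requires, in addition, that $p$ be bounded below.

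The base of the exponential in Theorem 5 is optimal. Fix $\varepsilon<p'<1/2$, and suppose that a finite $\pm1$-valued class represents all classes of VC dimension at most $d$ with accuracy $1-\varepsilon$. For $N=n=\lceil (p')^{-d}\rceil$ we then have

$$|\mathcal V|\le4(|H||\Omega|)^ne^{n^2\psi(\varepsilon)},$$

and (1.1) gives $\log(|H||\Omega|)\ge c(\varepsilon,p')n$ for large $d$. Together with Theorem 5, this shows that for fixed $\varepsilon<1/2$, the least possible value of $\log(|H||\Omega|)$ is $\varepsilon^{-(1+o(1))d}$.

Finally, the universal class of Theorem 5 is not linear. When $p$ is bounded below, kernel classes with $L=o(\sqrt n)$ reach every fixed accuracy below $1-p$ on almost all members of $\mathcal V(n,n,d)$. We do not know whether they do so on all of them.

## References

1. N. Alon, On the density of sets of vectors, Discrete Mathematics 46, 1983.
2. N. Alon, J. Balogh, B. Bollobás, R. Morris, The structure of almost all graphs in a hereditary property, Journal of Combinatorial Theory, Series B 101, 2011.
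3. N. Alon, S. Hanneke, R. Holzman, S. Moran, A theory of PAC learnability of partial concept classes, Proceedings of FOCS 2021.
4. N. Alon, S. Moran, A. Yehudayoff, Sign rank versus VC dimension, Proceedings of COLT 2016; arXiv:1503.07648.
5. J. Balogh, R. Morris, W. Samotij, The method of hypergraph containers, Proceedings of the ICM 2018.
6. J. Balogh, T. Mészáros, A. Z. Wagner, Two results about the hypercube, arXiv:1710.08509.
7. S. Ben-David, N. Eiron, H. U. Simon, Limitations of learning via embeddings in Euclidean half spaces, Journal of Machine Learning Research 3, 441–461, 2002.
8. M. Charikar, Similarity estimation techniques from rounding algorithms, Proceedings of STOC 2002.
9. P. Frankl, On the trace of finite sets, Journal of Combinatorial Theory, Series A 34, 41–45, 1983.
10. D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, Journal of Combinatorial Theory, Series A 69, 217–232, 1995.
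11. D. Haussler, N. Littlestone, M. K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, Information and Computation 115, 1994.
12. T. Lee, A. Shraibman, R. Špalek, A direct product theorem for discrepancy, Proceedings of CCC 2008.
13. N. Linial, S. Mendelson, G. Schechtman, A. Shraibman, Complexity measures of sign matrices, Combinatorica 27, 2007.
14. K. Marton, A simple proof of the blowing-up lemma, IEEE Transactions on Information Theory 32, 1986.
15. S. Mendelson, On the limitations of embedding methods, Proceedings of COLT 2005.
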